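# Conditioning on a Reusable Holdout in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit conditioning corrects for adaptive data analysis, but it requires drawing new datasets that are consistent with all earlier answers. We ask how many answers can be released before this becomes intractable. We consider every mechanism that adds Gaussian noise of scale $\sigma$ to a linear query on $n$ records and then thresholds, rounds or otherwise post-processes the result. We give a polynomial-time resampler that works against every analyst for up to $n^2\sigma^4/\mathrm{polylog}$ informative answers. Checks that pass silently, as in Thresholdout, enter only through logarithms. The exponent is optimal for this class: under a standard lattice assumption, a two-round analyst makes resampling hard with $n^{2+\delta}\sigma^4$ checks, for any $\delta>0$. This happens even when the total privacy loss is polynomially small. The computational limit of conditioning therefore lies where the error from overfitting overtakes the noise.

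## 1 Introduction

An analyst who picks a hypothesis after exploring a dataset cannot test it as though it had been fixed in advance. One remedy, from selective inference, is to compare the data with their conditional distribution given everything the analyst has seen [Fithian et al., 2014, Tian and Taylor, 2018]. This accounts for the queries that were actually asked. Its cost is computational, since the conditional distribution couples all the records.

A second remedy is to answer through a stable mechanism and bound the error for the worst possible analyst [Dwork et al., 2015, Bassily et al., 2016]. At accuracy about $\sigma$, sample splitting supports roughly $nσ^2$ queries, and noise addition supports roughly $(n\sigma^2)^2$. Thresholdout charges this allowance only for queries on which the training set and the holdout disagree.

Anonymous [2018], later developed into Rogers et al. [2020], computes confidence intervals of the second kind for the Gaussian mechanism and Thresholdout. That paper sets conditioning aside because no polynomial-time way to resample consistently with past answers is apparent. We take up the question behind that remark: *does efficient conditioning survive the quadratic gain in the number of queries?*

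### 1.1 Contributions

**A resampler for the quadratic range.** For any post-processing of Gaussian answers, we resample with total variation error $\tilde O(\sqrt B/(n\sigma^2))$, where $B$ bounds the number of non-silent outputs (Theorem 2.1). The algorithm needs the transcript and a hypothesized population. It needs neither the data nor a model of the analyst. The likelihoods need not be log-concave, and the queries may be arbitrarily correlated.

**Thresholdout with Laplace noise.** For the original Thresholdout, the same algorithm handles $B$ up to $(n\sigma^2)^{3/2}/\mathrm{polylog}$ (Theorem 2.2). We do not know whether this exponent is tight.

**A matching analyst strategy.** For the class in Theorem 2.1, no polynomial improvement is possible under the Short Integer Solution assumption (Theorem 3.1). The hard mechanism is a two-sided holdout check that does not report the side on which it failed.

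The location of this threshold has a statistical meaning. The mean squared error bound of Anonymous [2018, Theorem 2.2] has an overfitting term of order $k/(n^2\sigma^2)$ and a noise term of order $\sigma^2\log k$. Up to logarithms, they cross at $k=n^2\sigma^4$.

### 1.2 Preliminaries

The dataset $X=(X_1,\dots,X_n)$ has independent records $X_i\sim\mathcal D_i$ in an explicitly listed finite set $\mathcal X$. Allowing different $\mathcal D_i$ lets us, for example, fix high-dimensional features and resample only the labels. A *linear query* is $\phi(x)=\frac1n\sum_i\phi^{(i)}(x_i)$ with $\phi^{(i)}:\mathcal X\to[0,1]$.

An interaction has at most $k$ steps. In step $j$, a query $\phi_j$ and a channel $K_j$ are chosen using earlier outputs and coins independent of $X$. The output is $y_j\sim K_j(\cdot\mid\phi_j(X))$. One output symbol, $\bot$, is called *silent*. The interaction has *budget* $B$ if it halts after $B$ non-silent outputs. The *transcript* $\mathcal T$ lists the queries, channels and outputs.

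A *resampler* receives $\mathcal T$ and the $\mathcal D_i$, and returns a dataset $X'$. Its *error* is the total variation distance between $(\mathcal T,X)$ and $(\mathcal T,X')$.

Throughout, $\sigma\le1$, $\ell=\ln(3nk)$ and $\eta=1/(\sigma\sqrt n)$. The letter $C$ denotes absolute constants, which we have not optimized. Appendix A gives the remaining definitions.

## 2 Resampling for Specific Mechanisms

**Mechanisms with Gaussian noise.** Call a channel *Gaussian* if it maps $u$ to $g(u+\sigma Z)$, where $Z\sim N(0,1)$ and $g$ is any known, possibly randomized, map. Examples include the following.

- The Gaussian mechanism, with or without rounding. Here $B=k$.
- Thresholdout and Noisy Thresholdout with Gaussian noise. Here $X$ is the holdout and $a$ is the training answer. The check is silent if $|\phi(X)-a+\sigma Z|\le T$. Otherwise a second step releases a noisy holdout answer.
- The holdout of Query-dependent Sample Splitting [Anonymous, 2018], provided that the threshold noise is redrawn for each comparison.

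The values against which the holdout is compared belong to the channel, so we condition on them too.

**Theorem 2.1.** *There is a resampler running in time $\mathrm{poly}(n,k,|\mathcal X|)$ that, for every interaction with Gaussian channels and budget $B$, has error at most*
$$C\,\frac{\ell^2\sqrt{B+\ell}}{n\sigma^2}.$$

**Thresholdout with Laplace noise.** The original mechanism tests whether $|\phi(X)-a|>\hat T+\mathrm{Lap}(4\sigma)$, where $\hat T=T+\mathrm{Lap}(2\sigma)$. If so, it releases $\phi(X)+\mathrm{Lap}(\sigma)$ and redraws $\hat T$. The realized thresholds $\hat T$ are part of the transcript.

**Theorem 2.2.** *For Thresholdout with holdout size $n$, budget $B$ and $T\ge24\sigma\ell$, there is a resampler running in time $\mathrm{poly}(n,k,|\mathcal X|)$ with error at most*
$$C\sqrt{B+\ell}\,\Big(\frac{\ell}{n\sigma^2}\Big)^{3/4}.$$

Appendix B derives both theorems from one general bound.

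**Conditional tests.** Let the analyst choose any test statistic after the interaction. Run a resampler of error $\beta$ independently $J$ times, and let $\mathsf p$ be the fraction of the $J+1$ datasets whose statistic is at least that of $X$. Under the hypothesized population, every set $E$ of transcripts satisfies
$$\Pr[\mathsf p\le t,\ \mathcal T\in E]\le t\Pr[\mathcal T\in E]+\beta .$$
Indeed, replacing $X$ by one more resample changes the joint law by at most $\beta$ and makes the datasets exchangeable given $\mathcal T$. This tests a specified null. It does not by itself give distribution-free intervals.

**Overview of the proof.** We read the transcript in order and maintain a surrogate posterior. At each step we predict the query's value from the surrogate, and replace the channel by an approximate exponential family tangent to it at that prediction. The resulting potential is convex even if the channel is not log-concave.

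Comparing two independent copies of the surrogate cancels the cubic part of this potential. From this we deduce that the surrogate can be sampled, and that every query has fluctuations $O(1/\sqrt n)$ under it. The next prediction is therefore accurate to about $\eta$ noise units. Each non-silent Gaussian step then costs about $\eta^4$ in squared Hellinger distance, which allows $\eta^{-4}=n^2\sigma^4$ such steps.

**Comparison with Prior Work.** Jung et al. [2020] use resampling given the transcript as a proof device, with no need to compute it. Ju et al. [2022] give an ergodic data-augmentation chain for privatized data, and Awan et al. [2026] give large-sample approximations. We know of no earlier polynomial-time guarantee for arbitrary adaptive checks beyond about $n\sigma^2$ non-silent outputs, which is the reach of rejection sampling.

For binary records and unprocessed Gaussian answers, the posterior is an Ising model. The spectral condition of Eldan et al. [2022] then requires $k=O(n\sigma^2)$ in the worst case. Other criteria cover a negative outlier [Anari et al., 2024, Mikulincer and Sohn, 2025], sparse systems [Barvinok, 2021], or a one-sided spectral bound [Guo et al., 2026]. These concern pairwise interactions. Post-processing creates interactions of all orders and either sign, and Theorem 3.1 shows that this matters.

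Several of our tools are classical. The tangent approximation is Le Cam's differentiability in quadratic mean [van der Vaart, 1998], and the sequential update resembles assumed-density filtering [Opper, 1998]. The two-copy argument goes back to Ginibre [1970]. Our covering argument uses the relaxation method of Motzkin and Schoenberg [1954]. The passage from covariance bounds to mixing is the spectral independence method [Alev and Lau, 2020, Anari et al., 2020].

## 3 A Two-Round Analyst Strategy that Defeats Resampling

The *two-sided check* outputs $1$ if $|\phi(X)-\frac12+\sigma Z|>\sigma$, and $\bot$ otherwise. It is a Gaussian channel.

**Theorem 3.1.** *Fix $a\in[0,\frac12)$ and $\delta>0$, and let $\sigma=n^{-a}$. Under Assumption A.2, no polynomial-time resampler has error at most $1/2$ for all interactions consisting of at most $n^{2+\delta}\sigma^4$ two-sided checks. This holds even for i.i.d. uniform records and an efficient two-round analyst.*

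These interactions satisfy zero-concentrated differential privacy [Bun and Steinke, 2016] with parameter $k/(2n^2\sigma^2)\le n^{\delta-2a}$. For $\delta<2a$, resampling is thus hard although the privacy loss is polynomially small.

The strategy rests on the fact that slightly more than $n^2\sigma^4$ repetitions of a check reveal the magnitude of a sampling fluctuation and hide its sign. The first round learns the magnitudes of many fluctuations, leaving a uniformly random sign vector. The second round evaluates a collision-resistant linear hash of that vector. Any resampler then finds a collision. The proof is in Appendix C.3.

## A Omitted Definitions

Fix a channel $K$ whose output laws are mutually absolutely continuous, and a *center* $c\in[0,1]$. Write $\mathbb E_c$ for expectation over $y\sim K(\cdot\mid c)$, and set
$$p=K(y\ne\bot\mid c),\qquad r_s=\frac{dK(\cdot\mid c+\sigma s)}{dK(\cdot\mid c)} .$$
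If $\mathbb E_cf=0$ and $|f|\le A$, then $(1-p)|f(\bot)|\le pA$. Hence
$$\mathbb E_c|f|^t\le2pA^t\qquad(t\ge1).\tag{1}$$

**Definition A.1.** Let $\alpha\in[2,4]$, $\Lambda\ge1$ and $\nu\ge0$. The channel is *$(\alpha,\Lambda,\nu)$-smooth* if every center has a *score* $m(y)$ with $\mathbb E_cm=0$, $|m|\le\Lambda$, and
$$\mathbb E_c\big(\sqrt{r_s}-1-sm/2\big)^2\le p|\Lambda s|^\alpha+\nu\qquad\text{for }|s|\le1/\Lambda .$$

We count real arithmetic at unit cost and assume that $p$, $m(y)$, $\mathbb E_cm^2$ and $\mathbb E_cm^3$ can be evaluated from the channel's description. For the listed mechanisms these are one-dimensional integrals.

**Assumption A.2 (Short Integer Solution).** Let $r=d^2$ and let $q\in[d^4,2d^4]$ be prime. Given a uniform $A\in\{0,\dots,q-1\}^{d\times r}$, no polynomial-time algorithm finds a nonzero $z\in\{-1,0,1\}^r$ with $Az\equiv0\pmod q$ with constant probability.

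This follows from the worst-case hardness of approximating standard lattice problems within polynomial factors [Ajtai, 1996, Micciancio and Regev, 2007].

We also use the Prékopa–Leindler inequality: if nonnegative functions on $\mathbb R^k$ satisfy $h(\frac{x+y}2)\ge\sqrt{f(x)g(y)}$ for all $x,y$, then $\int h\ge(\int f\int g)^{1/2}$.

## B The General Resampling Bound

Given a center and its score, put $F=\mathbb E_cm^2$ and $\kappa=\mathbb E_cm^3/F$, with $\kappa=0$ if $F=0$. Then $F\le2p\Lambda^2$ and $|\kappa|\le\Lambda$. Define $\psi$ and the surrogate likelihood ratio $\tilde r_s$ by
$$\psi(0)=\psi'(0)=0,\qquad\psi''(s)=F\big(1+\tfrac1{10}\sin(10\kappa s)\big),\qquad\tilde r_s(y)=e^{sm(y)-\psi(s)} .$$
Thus $\psi$ agrees with $\ln\mathbb E_ce^{sm}$ to third order at zero. On the whole line,
$$0.9F\le\psi''\le1.1F,\qquad|\psi''''|\le10\Lambda^2F.\tag{2}$$

**Algorithm 1 (Resampler).** Set $\mu_0=\prod_i\mathcal D_i$. For each step $j$ of the transcript:

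1. If $\sum_{i<j}p_i>10(B+\ell)$, leave the loop.
2. Draw $x\sim\mu_{j-1}$ and set $c_j=\phi_j(x)$.
3. Compute $p_j,m_j,F_j,\psi_j$ for $K_j$ at the center $c_j$, and let $s_j(\cdot)=(\phi_j(\cdot)-c_j)/\sigma$.
4. Set $\mu_j(x)\propto\mu_{j-1}(x)\exp\big(s_j(x)m_j(y_j)-\psi_j(s_j(x))\big)$.

Output a draw from the last measure. All draws use the Gibbs sampler, which repeatedly redraws one random record given the others.

**Theorem B.1.** *Suppose that all channels are $(\alpha,\Lambda,\nu)$-smooth and the budget is $B$. Let*
$$\beta^2=(B+\ell)(\Lambda^2\ell\eta^2)^{\alpha/2}+k\nu .$$
*If $\beta$ is below an absolute constant, Algorithm 1 runs in time $\mathrm{poly}(n,k,|\mathcal X|)$ and has error at most $C\beta$.*

The proof is in Appendix C.2. For larger $\beta$, an error bound of $C\beta$ is trivial.

To verify smoothness, note that when $|sm|\le\frac12$,
$$|\sqrt{r_s}-1-sm/2|\le\sqrt2\,|r_s-1-sm|+s^2m^2.\tag{3}$$

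*Proof of Theorem 2.1.* Here $r_s(y)=\mathbb E[e^{sZ-s^2/2}\mid y]$. Let $\lambda=4\sqrt\ell$ and $m(y)=\mathbb E[Z1_{|Z|\le\lambda}\mid y]$. For $|s|\le1/(2\lambda)$ set
$$h_1=(e^{sZ-s^2/2}-1-sZ)1_{|Z|\le\lambda},\qquad h_2=(e^{sZ-s^2/2}-1)1_{|Z|>\lambda}.$$
Then $|h_1|\le C(\lambda s)^2$, and $\mathbb Eh_2^2\le Ce^{-\lambda^2/4}$ by Cauchy–Schwarz. Since $\mathbb Eh_1+\mathbb Eh_2=0$,
$$r_s-1-sm=\mathbb E[h_1-\mathbb Eh_1\mid y]+\mathbb E[h_2-\mathbb Eh_2\mid y].$$
By (1), its second moment is at most $Cp(\lambda s)^4+Ce^{-4\ell}$. By (3) and (1), the channel is $(4,C\sqrt\ell,Ce^{-4\ell})$-smooth. Apply Theorem B.1. ∎

*Proof of Theorem 2.2.* For a release, write $y=c+\sigma z$. Then $p=1$ and $r_s=e^{|z|-|z-s|}$. Take $m=\operatorname{sign}z$. The quantity $\sqrt{r_s}-1-sm/2$ is $O(s^2)$ unless $z$ lies between $0$ and $s$. That event has probability at most $|s|$, and on it the quantity is $O(|s|)$. So releases are $(3,C,0)$-smooth.

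Except with probability $ke^{-T/4\sigma}$, all thresholds satisfy $\hat T\ge T/2$. For such a threshold, replace the test by $|\phi(X)-a+\mathrm{Lap}(4\sigma)|>\hat T$. This changes its outcome probabilities by at most $e^{-T/8\sigma}$. Altogether the joint law of data and transcript changes by $O(1/n)$.

Let $H(s)$ be the probability of either outcome of the new test. It is a Laplace integral over two half-lines, or over an interval whose length exceeds the noise scale. Therefore $|H'|\le CH$, and $H'$ is Lipschitz with $|H''|\le CH$ almost everywhere. With $m=H'(0)/H(0)$, the function $r_s-1-sm$ has mean zero and is $O(s^2)$ for both outcomes. By (1) and (3), the test is $(4,C,0)$-smooth, hence $(3,C,0)$-smooth. Apply Theorem B.1 with $2k$ steps and budget $2B$. ∎

## C Omitted Proofs

### C.1 Sampling from the surrogate

We start with a bound for symmetric quadratic weights.

**Lemma C.1.** *Let $v_1,\dots,v_n\in\mathbb R^k$ satisfy $\|v_i\|^2\le\varepsilon_0:=1/(32\ln(1000n))$. Let $\pi_0(\xi)\propto\exp(-\frac12\|\sum_i\xi_iv_i\|^2)$ on $\{\pm1\}^n$. Then for all $h\in\mathbb R^n$,*
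$$\mathbb E_{\pi_0}e^{\langle h,\xi\rangle}\le1.005\,e^{0.55\|h\|^2}.$$

*Proof.* Let $\gamma$ be the standard Gaussian density on $\mathbb R^k$, and write $t_i=\langle v_i,\theta\rangle$. The expectation equals $Z(h)/Z(0)$, where
$$Z(h)=\int\prod_i\cosh(h_i+\mathrm it_i)\,\gamma(\theta)\,d\theta .$$
Let $S=\{\theta:\max_i|t_i|\le\frac14\}$ and $I=\int_S\prod_i\cos t_i\,\gamma$. For phases $\omega\in\mathbb R^n$, let
$$f_\omega(\theta)=\prod_i\big(\sinh^2h_i+\cos^2(t_i+\omega_i)\big)^{1/2}.$$
The product in $Z(h)$ has modulus $f_0$.

*Inside $S$.* Take $t,t'\in[-\frac14,\frac14]$. By the AM–GM inequality, the product of the $i$th factors at $t$ and $t'$ is at most
$$\sinh^2h_i+\frac{1+\cos(t+t'+2\omega_i)\cos(t-t')}2\le\sinh^2h_i+\cos^2\frac{t-t'}2\le e^{1.1h_i^2}\cos^2\frac{t-t'}2 .$$
The last step uses $\cos^{-2}(\frac14)\le1.1$ and $1+1.1\sinh^2h\le(\cosh h)^{2.2}\le e^{1.1h^2}$. The function $1_S\gamma$ is even and log-concave. Prékopa–Leindler, applied to $1_Sf_\omega\gamma$ and its reflection, therefore gives
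$$\int_Sf_\omega\gamma\le e^{0.55\|h\|^2}I\qquad\text{for every }\omega.\tag{4}$$

*Outside $S$.* While some $|t_i|>\frac14$, subtract $\operatorname{sign}(t_i)v_i/(4\varepsilon_0)$ from $\theta$. Each move lowers $\|\theta\|^2$ by at least $1/(16\varepsilon_0)$, so it multiplies $\gamma$ by at least $1000n$. The process reaches $S$ after some number $J\ge1$ of moves. The total displacement lies in a fixed set $U_J$ of size at most $(2n)^J$. Hence
$$1_{S^c}(\theta)\gamma(\theta)\le\sum_{J\ge1}(1000n)^{-J}\sum_{u\in U_J}1_S(\theta-u)\gamma(\theta-u).$$
Translating $f_0$ only changes its phases. So (4) gives $\int_{S^c}f_0\gamma\le e^{0.55\|h\|^2}I/499$.

It follows that $Z(h)\le\frac{500}{499}e^{0.55\|h\|^2}I$ and $Z(0)\ge\frac{498}{499}I$. ∎

**Proposition C.2.** *Let $\mu(x)\propto\prod_iw_i(x_i)\exp(-\sum_{j\le k}\psi_j(s_j(x)))$, where the $w_i$ are arbitrary nonnegative weights, $s_j=(\phi_j-c_j)/\sigma$, and $\psi_j$ satisfies (2) with parameter $F_j$. Put $F=\sum_jF_j$. If $\Delta:=\Lambda^2F\eta^4\le c_0/\ell$ for a small absolute constant $c_0$, then:*

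1. *$\operatorname{Var}_\mu\sum_if_i(x_i)\le\frac32\sum_i\operatorname{Var}_\mu f_i(x_i)$ for all functions $f_i$.*
2. *Every linear query satisfies $\mu(|\phi-\mathbb E_\mu\phi|>t/\sqrt n)\le2e^{-t^2}$.*
3. *The Gibbs sampler has spectral gap at least $1/(2n^{3/2})$.*

*Proof.* **Part 1.** Draw $x,x'\sim\mu$ independently and condition on the unordered pairs $\{x_i,x_i'\}$. Let $\xi_i\in\{\pm1\}$ record the order of pair $i$, using a fair coin when the two entries agree. Then
$$s_j(x)=e_j+d_j(\xi),\qquad s_j(x')=e_j-d_j(\xi),$$
where $e_j$ is fixed and $d_j$ is linear in $\xi$ with coefficients of magnitude at most $1/(2n\sigma)$. The weights $w_i$ do not affect the order. The law of $\xi$ is therefore $\pi\propto e^{-W}$, where
$$W=\sum_j\big[\psi_j(e_j+d_j)+\psi_j(e_j-d_j)-2\psi_j(e_j)\big].$$

Let $Q=\sum_j\psi_j''(e_j)d_j^2$ and $M=\max_j|d_j|$. The odd Taylor terms cancel in $W$, so (2) gives
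$$|W-Q|\le\min\{\tfrac14,\Lambda^2M^2\}\,Q.\tag{5}$$
We can write $Q=\frac12\|\sum_i\xi_iv_i\|^2$ with $\|v_i\|^2\le F/(n\sigma)^2\le\Delta$. Lemma C.1 thus applies to $\pi_0\propto e^{-Q}$. For each unit vector $u$, it gives
$$\mathbb E_{\pi_0}\langle u,\xi\rangle^2\le1.25,\qquad\mathbb E_{\pi_0}\langle u,\xi\rangle^4\le C,\qquad\pi_0(M>t\eta)\le3ke^{-t^2}.\tag{6}$$
For the first bound, take $h=\sqrt{0.2}\,u$ and use symmetry and $\cosh z\ge1+z^2/2$. For the last, note that the coefficient vector of $d_j$ has norm at most $\eta/2$.

Jensen's inequality gives $\mathbb E_{\pi_0}e^Q=1/\mathbb E_{\rm unif}e^{-Q}\le e^{F\eta^2/2}$. Let $\lambda(t)=\min\{\frac14,\Lambda^2\eta^2t^2\}$. Since $4\lambda(t)\le1$, a second application gives
$$\mathbb E_{\pi_0}e^{4\lambda(t)Q}\le e^{2\Delta t^2}.\tag{7}$$

Let $R=e^{Q-W}$, so that $(R-1)^2\le e^{2|W-Q|}-1$. Put $t_0^2=C_0\ell$. Split the cube into $\{M\le t_0\eta\}$ and the shells $\{t\eta<M\le2t\eta\}$ for $t=t_0,2t_0,4t_0,\dots$. Using (5)–(7), with Cauchy–Schwarz on each shell,
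$$\mathbb E_{\pi_0}(R-1)^2\le e^{\Delta t_0^2}-1+\sum_t\sqrt{3k}\,e^{-(1/2-4\Delta)t^2}.$$
Choosing $C_0$ large and then $c_0$ small makes this at most $\zeta^2$, for any desired constant $\zeta>0$. For a suitable $\zeta$,
$$\mathbb E_\pi\langle u,\xi\rangle^2=\frac{\mathbb E_{\pi_0}R\langle u,\xi\rangle^2}{\mathbb E_{\pi_0}R}\le\frac{1.25+C\zeta}{1-\zeta}\le\frac32 .$$
Each difference $f_i(x_i)-f_i(x_i')$ is $\xi_i$ times a number fixed by the pairs. Averaging over the pairs,
$$2\operatorname{Var}\sum_if_i=\mathbb E\Big(\sum_i\big(f_i(x_i)-f_i(x_i')\big)\Big)^2\le\frac32\sum_i\mathbb E\big(f_i(x_i)-f_i(x_i')\big)^2=3\sum_i\operatorname{Var}f_i .$$

**Part 2.** Tilting $\mu$ by $e^{z\phi}$ only changes the $w_i$. By Part 1, the second derivative of $\ln\mathbb E_\mu e^{z\phi}$ is at most $3/(8n)$ for all $z$. The Chernoff bound gives the claim.

**Part 3.** For any function $g$, let $f_i=\mathbb E[g\mid x_i]$. Then $\sum_i\operatorname{Var}f_i=\operatorname{Cov}(g,\sum_if_i)$. Cauchy–Schwarz and Part 1 give $\sum_i\operatorname{Var}f_i\le\frac32\operatorname{Var}g$.

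The same holds after fixing any records, since this only changes the $w_i$. Revealing a random one of $b$ free records therefore retains, on average, at least a fraction $1-\frac3{2b}$ of the variance. Hence
$$\frac1n\sum_i\mathbb E\operatorname{Var}(g\mid x_{-i})\ge\prod_{b=2}^n\Big(1-\frac3{2b}\Big)\operatorname{Var}g\ge\frac{\operatorname{Var}g}{2n^{3/2}} .$$
The left side is the Dirichlet form of the Gibbs sampler. ∎

### C.2 Proof of Theorem B.1

**Lemma C.3.** *For an $(\alpha,\Lambda,\nu)$-smooth channel and any center,*
$$\mathbb E_c\tilde r_s\le1+p(\Lambda s)^4e^{\Lambda|s|}\quad\text{for all }s,\tag{8}$$
$$\mathbb E_c\sqrt{r_s\tilde r_s}\ge1-Cp|\Lambda s|^\alpha-\nu\quad\text{for }|s|\le1/\Lambda.\tag{9}$$

*Proof.* Both $\mathbb E_ce^{sm}-1$ and $\psi(s)$ have Taylor polynomial $Fs^2/2+F\kappa s^3/6$. Bounding the remainders by (1) and (2) gives
$$|\mathbb E_ce^{sm}-1-\psi(s)|\le p(\Lambda s)^4e^{\Lambda|s|}.$$
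Also $0\le\psi(s)\le1.1p(\Lambda s)^2$ and $1-\psi^2/2\le(1+\psi)e^{-\psi}\le1$. This proves (8). It also shows that $\mathbb E_c\tilde r_s\ge1-Cp(\Lambda s)^4$ for $|s|\le1/\Lambda$.

In that range, $\sqrt{\tilde r_s}=1+sm/2+O(s^2m^2+\psi)$. By (1) and smoothness,
$$\mathbb E_c(\sqrt{r_s}-\sqrt{\tilde r_s})^2\le Cp|\Lambda s|^\alpha+2\nu .$$
Expanding the square gives (9). ∎

*Proof of Theorem B.1.* Put $L=\sqrt{6\ell}$ and $\tau=\Lambda L\eta$. Since $\beta$ is small, so is $\tau$. Moreover $(B+\ell)\tau^\alpha\le C\beta^2$ and $\beta\ge\eta^2\ge1/n$.

**Implementation.** The stopping rule ensures $\sum_jp_j\le10(B+\ell)+1$. Hence
$$\Lambda^2\eta^4\sum_jF_j\le C(B+\ell)\tau^4/\ell^2\le C\beta^2/\ell^2,$$
and Proposition C.2 applies to every $\mu_j$, for every transcript. Since $|s_j|\le1/\sigma$ and $\Lambda^2/\sigma^2\le n$, we have $\mu_0/\mu_j\le e^{Ckn}$. The Gibbs kernel is positive semidefinite. Started from $\mu_0$, it therefore gets within $(nk)^{-2}$ of $\mu_j$ in polynomially many steps.

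We analyze an idealized algorithm. It samples exactly, and it replaces $c_j$ by $\mathbb E_{\mu_{j-1}}\phi_j$ whenever the two differ by more than $L/\sqrt n$. It can be coupled to agree with the real algorithm except with probability $O(1/n)$. By Proposition C.2, for every history and center,
$$\mu_{j-1}(|s_j|>2L\eta)\le2e^{-L^2},\qquad\mathbb E_{\mu_{j-1}}\big[(\Lambda s_j)^4e^{\Lambda|s_j|}\big]\le C\tau^4.\tag{10}$$

**Two measures on histories.** The center $c_j$ uses nothing after the choice of $\phi_j$, so we may run the algorithm alongside the interaction. If the interaction halts or the stopping rule applies, make all later steps silent, with $p_j=m_j=s_j=0$.

Let $P_j$ be the joint law of $X$ and the history through step $j$, including the centers and the analyst's coins. Let $\tilde P_j$ be the finite measure obtained by replacing each likelihood ratio $r_{s_i(X)}(y_i)$ with $\tilde r_{s_i(X)}(y_i)$. Queries, channels and centers follow the same rules in both measures.

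Under $\tilde P_j$, the conditional law of $X$ given the history is exactly $\mu_j$. This remains so after the next query, channel and center are revealed.

By (8) and (10), step $j$ multiplies the mass of each history by at most $e^{Cp_j\tau^4}$. Induction gives $\int e^{-C\tau^4\sum_{i\le j}p_i}\,d\tilde P_j\le1$. The total mass therefore satisfies
$$\|\tilde P_j\|_1\le e^{C\beta^2}.\tag{11}$$

**The measures are close.** Let $G_j$ be the event that $|s_i(X)|\le2L\eta$ for all $i\le j$. Put $g_j=C_1(p_j\tau^\alpha+\nu)$, with $C_1$ large enough that (9) gives
$$e^{g_j}\,\mathbb E_{c_j}\sqrt{r_s\tilde r_s}\ge1\qquad\text{whenever }|s|\le2L\eta .$$
Always $\sum_jg_j\le C\beta^2$. Define
$$A_j=\int_{G_j}e^{g_1+\dots+g_j}\sqrt{dP_j\,d\tilde P_j},\qquad A_0=1 .$$
Integrating out $y_j$ loses nothing where $|s_j|\le2L\eta$. Elsewhere, Cauchy–Schwarz with (10) and (11) bounds the loss by $Ce^{-L^2/2}$. So $A_k\ge1-Cke^{-3\ell}$, and
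$$\int_{G_k}\sqrt{dP_k\,d\tilde P_k}\ge1-C\beta^2 .$$
Together with (11), this yields
$$\int\Big(\sqrt{dP_k}-\sqrt{d\tilde P_k}\Big)^2\le C\beta^2,\qquad\|P_k-\tilde P_k\|_1\le C\beta,\qquad P_k(G_k)\ge1-C\beta^2 .$$

Consider the joint law of the history and the algorithm's output. It has the history marginal of $P_k$ and the conditional laws of $\tilde P_k$. Its $L^1$ distance from $P_k$ is thus at most $2\|P_k-\tilde P_k\|_1\le C\beta$.

**The stopping rule rarely applies.** Let $p_j^*$ be the true probability of a non-silent output in step $j$, given $X$ and the past. On $G_k$, restrict the smoothness inequality to $\{y\ne\bot\}$ and use the triangle inequality in $L^2$. This gives
$$\sqrt{p_j^*}\ge(1-3\tau)\sqrt{p_j}-\sqrt\nu,\qquad\text{so}\qquad p_j\le4(p_j^*+\nu).$$
If the rule applies and $G_k$ holds, then $\sum_jp_j^*\ge2(B+\ell)$.

The process $\exp\sum_{i\le j}(p_i^*/2-1_{y_i\ne\bot})$ is a supermartingale, and there are at most $B$ non-silent outputs. So the last event has probability at most $e^{-\ell}$. The truncated and original interactions therefore agree except with probability $C\beta^2+e^{-\ell}$. Adding the errors proves the theorem. ∎

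### C.3 Proof of Theorem 3.1

Let $A,d,r,q$ be as in Assumption A.2. Choose $n=r^K$, where the constant $K\ge4$ is large enough that $r^{29}\le n^\delta$ and $\eta r\le1$. This is possible because $\eta=n^{a-1/2}$.

**The population.** Records are uniform on $\{0,\dots,r\}\times\{\pm1\}$. Let $\sqrt n\,g_i$ be the number of records $(i,+1)$ minus the number of records $(i,-1)$. With probability $1-o(1)$,
$$\|g\|_1\le r\qquad\text{and}\qquad\min_i|g_i|\ge r^{-2}.\tag{12}$$
The first bound follows from $\mathbb E\|g\|_1\le\sqrt{r+1}$. For the second, the Berry–Esseen theorem gives $\Pr[|g_i|<r^{-2}]=O(r^{-3/2})$.

Let $\xi_i=\operatorname{sign}g_i$, with $\operatorname{sign}0=1$, and let $z(X)=(\xi_0\xi_i)_{i=1}^r$.

**Measuring a magnitude.** For $w\in[-1,1]^{r+1}$, consider the query $\phi_w(i,b)=(1+w_ib)/2$. It satisfies $\phi_w(X)=\frac12+\sigma s$ with $s=\eta\langle w,g\rangle/2$, and $|s|\le1$ under (12).

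The check outputs $1$ with probability $H(s)=\Pr[|s+Z|>1]$. This function is even, and $H'(s)\ge s/C$ on $[0,1]$. Repeat the check $R=\lceil r^{27}\eta^{-4}\rceil$ times. By Hoeffding's inequality, the frequency of ones is within $r/\sqrt R$ of $H(s)$, except with probability $2e^{-2r^2}$. This determines $s^2$ to within $Cr/\sqrt R$. For large $r$, it therefore determines $|\langle w,g\rangle|$ to within
$$\frac{C\sqrt r}{\eta R^{1/4}}\le r^{-6}.$$

**Round one.** The analyst measures each $|g_i|$. Call the estimates $\hat g_i$, raised to $r^{-2}/2$ if they are smaller.

**Round two.** For each row $l$ of $A$, let $v=(qr,A_{l1},\dots,A_{lr})$. The analyst measures $|\langle w,g\rangle|$ for $w_i=v_i/(4r^5\hat g_i)$. These weights lie in $[0,1]$ because $qr\le2r^3$.

When (12) holds and the measurements are accurate,
$$\big|4r^5\langle w,g\rangle-\langle v,\xi\rangle\big|\le\|v\|_1\cdot2r^2\cdot r^{-6}\le8/r .$$
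Multiplying the measurement by $4r^5$ and rounding thus recovers
$$|\langle v,\xi\rangle|=qr+(Az(X))_l .$$
So a fixed function of the transcript equals $Az(X)$ with probability $1-o(1)$. The number of checks is
$$(r+1+d)R\le r^{29}\eta^{-4}\le n^{2+\delta}\sigma^4 .$$

**Finding a collision.** Given $A$, draw $X$, simulate this interaction, and run the resampler to obtain $X'$. This takes time polynomial in $d$. If the resampler's error is at most $1/2$, the same function of the transcript equals $Az(X')$ with probability at least $1/2-o(1)$.

It remains to show that $z(X')\ne z(X)$. Condition on $A$, on nonzero magnitudes $|g_i|$, and on the first-round outputs. By the symmetry of the population and the evenness of $H$, the vector $z(X)$ is still uniform on $\{\pm1\}^r$. The second round depends on $X$ only through its $d$ counts of ones, because the order of outputs within each repeated check is uniformly random. These counts take at most $(R+1)^d$ values. Hence
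$$\Pr[z(X')=z(X)]\le(R+1)^d\,2^{-r}+o(1)=o(1),$$
since $r=d^2$ and $R=\mathrm{poly}(d)$.

With probability at least $1/2-o(1)$, the vector $(z(X)-z(X'))/2$ is therefore a nonzero element of $\{-1,0,1\}^r$ in the kernel of $A$. This contradicts Assumption A.2. ∎
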